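\documentclass[10pt,letterpaper,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{\LARGE \bf An elementary proof of global convergence and asymptotic
optimality of the heavy ball method under a sector condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ugrinovskii, Petersen and Shames found a region of parameters in which the
heavy ball method converges globally for every objective with sector-bounded
gradient, and gave the best $R$-convergence factor over that region. This
letter proves both results by elementary means. Convergence, at a geometric
rate, follows by completing one square, without the circle criterion or root
counting. The best $R$-factor follows from the sign of one derivative.
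\end{abstract}

\section{Introduction}
Let $f:\mathbf{R}^n\to\mathbf{R}$ be differentiable, but not necessarily
convex. We study the minimization of $f$ by Polyak's heavy ball
method~\cite{Polyak},
\begin{equation}\label{eq:HB}
x_{t+1}=x_t-\alpha\nabla f(x_t)+\beta(x_t-x_{t-1}),\quad t\ge0,
\end{equation}
started from arbitrary points $x_{-1}$, $x_0$. The only hypothesis on the
objective is a sector bound.

\begin{assumption}\label{A.sector}
For given $L>m>0$, the function $f$ has a minimizer $x^*$ such that, for all
$x\in\mathbf{R}^n$,
\begin{equation}\label{eq:sector}
\big(m(x-x^*)-\nabla f(x)\big)^T\big(L(x-x^*)-\nabla f(x)\big)\le0 .
\end{equation}
\end{assumption}
We write $\mathcal{F}^1_{m,L}$ for the set of these functions, and
$\mathcal{F}^2_{m,L}$ for its twice differentiable members.

For smooth strongly convex objectives, a region of global convergence was
found in~\cite{GFJ}. Polyak's own tuning can cycle on such
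objectives~\cite{LRP,BS}, and no tuning is accelerated on the whole
class~\cite{GTD}. Sharp results on convergence and rates for that class are
given in~\cite{PT,Hernanz}. Their convergence proofs use inequalities between
pairs of iterates that Assumption~\ref{A.sector} does not provide.

The class $\mathcal{F}^1_{m,L}$ was treated by Ugrinovskii, Petersen and
Shames~\cite{UPS}, whose main result has two parts. The first
\cite[Theorem~3]{UPS} is global convergence for $0<\alpha<\bar\alpha(\beta)$,
with $\bar\alpha$ given in~(\ref{eq:abar}) below. Its proof combines the
circle criterion, \v{S}iljak's test for positive realness and a
Schur--Cohn--Marden count of the roots of a quartic; the resulting
inequalities are solved without details. The second part
\cite[Theorem~4]{UPS} identifies the parameters with the best asymptotic rate
over this region, called the generalized heavy ball (GHB) parameters. It
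rests on a minimization over several subregions, and these calculations are
omitted. The circle criterion approach was later extended to a method with a
third parameter~\cite{WPUS}. For the limiting sector $m=0$, Moalemi and
Forbes~\cite{MF} find a quadratic storage function from the principal minors
of a matrix inequality and then apply a passivity theorem. We know of no
other proof of the two theorems of~\cite{UPS}.

We prove both in full. The two-branch bound on $\alpha$ is first rewritten as
one inequality. An explicit Lyapunov function then covers both branches at
once, so that no absolute stability theorem or frequency-domain argument is
needed. The same inequality reduces the choice of parameters to maximizing
$w^2(1-z^2)$ subject to $w+1/w+z\ge\sqrt{L/m}$ and simple bounds on $w$
and~$z$.

Two classical ideas lie behind the argument, although neither is invoked as
a result. Our inequality is Foster's condition for a biquadratic function to
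be positive real~\cite{FL,CS}, after a bilinear change of variable. Writing
a quadratic expression as an exact difference plus squares is a standard
source of Lyapunov functions~\cite{Brockett,HB,WT}. The contribution here is
the explicit identity for~(\ref{eq:HB}) and the coordinates that solve the
tuning problem.

\section{Background}
Throughout, $\kappa=L/m$, $k=\sqrt\kappa$ and $0\le\beta<1$.

\subsection{The parameter region}
Let $\bar\beta=(k-\sqrt{\kappa-1})^2$. The stepsize bound of~\cite{UPS} is
\begin{equation}\label{eq:abar}
\bar\alpha(\beta)=
\begin{cases}
2(1+\beta)/L, & \beta\le\bar\beta,\\[3pt]
\dfrac{2(1-\beta)^2}{(1+\beta)(L+m)-4\sqrt{\beta Lm}}, & \beta>\bar\beta .
\end{cases}
\end{equation}
Put $h=2(1+\beta)$ and $d=2(1-\beta)$. For $0\le\alpha\le h/L$, let
\begin{gather*}
a=\alpha m,\quad b=\alpha L,\quad a'=h-a,\quad b'=h-b,\\
e=\sqrt{a'b}-\sqrt{ab'}\ge0,\qquad g=\sqrt{ab}+\sqrt{a'b'} .
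\end{gather*}
These quantities satisfy
\begin{equation}\label{eq:pyth}
e^2+g^2=(a+a')(b+b')=h^2=d^2+16\beta .
\end{equation}

\begin{lemma}\label{L.region}
We have $0<\bar\alpha(\beta)\le h/L$. For $0<\alpha<h/L$, the numbers
$\bar\alpha(\beta)-\alpha$ and $d-e$ have the same sign.
\end{lemma}

\emph{Proof: }
By~(\ref{eq:pyth}), $d-e$ has the sign of $g-4\sqrt\beta$. Since
\[
\frac{\partial g}{\partial\alpha}
=-\frac{(\sqrt{La'}-\sqrt{mb'})^2}{2\sqrt{a'b'}}<0,
\]
$g$ decreases strictly from $h>4\sqrt\beta$ to $h/k$ as $\alpha$ runs over
$[0,h/L]$. If $h/k\ge4\sqrt\beta$, which is the case $\beta\le\bar\beta$, we
are done. Otherwise $g$ crosses $4\sqrt\beta$ at one interior point, and
there $a'b'=(4\sqrt\beta-\sqrt{ab})^2$. The terms in $\alpha^2$ cancel,
leaving $d^2=\alpha\big(h(L+m)-8\sqrt{\beta Lm}\big)$, that is,
$\alpha=\bar\alpha(\beta)$. \hfill$\Box$

\subsection{$R$-convergence}\label{S.R}
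Global asymptotic convergence of~(\ref{eq:HB}) means that $x^*$ is Lyapunov
stable and that $x_t\to x^*$ from all initial points, uniformly on bounded
sets of them.

The $R$-factor of a sequence $x_t\to x^*$ is
$\limsup_{t\to\infty}\|x_t-x^*\|^{1/t}$. The $R$-factor $r_{\mathrm{GHB}}$ of
the method is the supremum of this number over its trajectories that
converge to $x^*$. We use Ostrowski's bound~\cite[Section~10.1]{OR}: if a map
$G$ is differentiable at a fixed point $\xi^*$, then every orbit converging
to $\xi^*$ has $R$-factor at most the spectral radius $\rho$ of $G'(\xi^*)$.
(In a norm with $\|G'(\xi^*)\|<\rho+\epsilon$, the distance to $\xi^*$ is
eventually multiplied by at most $\rho+\epsilon$ at each step.)

\section{Global convergence analysis}
The following statement is \cite[Theorem~3]{UPS}, with a geometric bound
added.

\begin{theorem}\label{T.global}
Let $0\le\beta<1$ and $0<\alpha<\bar\alpha(\beta)$. There are $C>0$ and
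$\theta\in(0,1)$, depending only on $\alpha,\beta,m,L$, such that
\begin{equation}\label{eq:geom}
\|x_t-x^*\|\le C\theta^t\big(\|x_0-x^*\|+\|x_{-1}-x^*\|\big)
\end{equation}
for all $f\in\mathcal{F}^1_{m,L}$, all initial points and all $t\ge0$. In
particular, (\ref{eq:HB}) converges globally asymptotically to $x^*$.
\end{theorem}

\emph{Proof: }
Take $x^*=0$. By Lemma~\ref{L.region}, $0<a<b<h$ and $e<d$. These strict
inequalities persist if $(m,L)$ is replaced by $(m-\epsilon,L+\epsilon)$ with
a small $\epsilon>0$. The replacement subtracts
$\epsilon(L-m+\epsilon)\|x\|^2$ from the left side of~(\ref{eq:sector}). We
may therefore assume that this side is at most $-\delta\|x\|^2$, where
$\delta>0$ does not depend on $f$.

Let $u_t=x_t+x_{t-1}$ and $v_t=x_t-x_{t-1}$. Fix $t$ and set
\begin{gather*}
X=u_{t+1}+u_t,\qquad Z=v_{t+1}-v_t,\\
Y=u_{t+1}-u_t=v_{t+1}+v_t .
\end{gather*}
Since $aX+dY+a'Z=4\big(x_{t+1}+(a-1-\beta)x_t+\beta x_{t-1}\big)$, and
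likewise for $b$, the recursion~(\ref{eq:HB}) gives
\begin{align*}
aX+dY+a'Z&=4\alpha\big(mx_t-\nabla f(x_t)\big),\\
bX+dY+b'Z&=4\alpha\big(Lx_t-\nabla f(x_t)\big).
\end{align*}
The inner product of the right sides is at most
$-16\alpha^2\delta\|x_t\|^2$. Because $a'b+ab'=e^2+2\sqrt{aba'b'}$, the inner
product of the left sides equals
\begin{align}
&\|\sqrt{ab}\,X+\sqrt{a'b'}\,Z\|^2+(d^2-e^2)\|Y\|^2\nonumber\\
&\quad+d(a+b)X^TY+e^2\big(X^TZ+\|Y\|^2\big)\nonumber\\
&\quad+d(a'+b')Y^TZ .\label{eq:identity}
\end{align}
The last three terms are exact differences:
\begin{align*}
X^TY&=\|u_{t+1}\|^2-\|u_t\|^2,\\
X^TZ+\|Y\|^2&=2u_{t+1}^Tv_{t+1}-2u_t^Tv_t,\\
Y^TZ&=\|v_{t+1}\|^2-\|v_t\|^2 .
\end{align*}
Thus they add up to $V_{t+1}-V_t$, where
\[
V_t=d(a+b)\|u_t\|^2+2e^2u_t^Tv_t+d(a'+b')\|v_t\|^2 .
\]
This form is positive definite in $(x_{t-1},x_t)$, since $e^2<d^2$ and
$e^2\le a'b<(a+b)(a'+b')$. We have shown that
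\begin{align*}
V_t-V_{t+1}\ge{}&\|\sqrt{ab}\,X+\sqrt{a'b'}\,Z\|^2\\
&+(d^2-e^2)\|Y\|^2+16\alpha^2\delta\|x_t\|^2 .
\end{align*}
As $4x_t=X-Z$, the right side vanishes only if $X=Y=Z=0$. It is therefore a
positive definite form in $(x_{t-1},x_t,x_{t+1})$, and so is at least
$\sigma V_t$ for some $\sigma\in(0,1)$. Hence $V_t\le(1-\sigma)^tV_0$, which
gives~(\ref{eq:geom}). All the forms act coordinate by coordinate, so the
constants do not depend on $n$. \hfill$\Box$

\section{The GHB parameters and their $R$-convergence factor}
If $f\in\mathcal{F}^2_{m,L}$, then letting $x\to x^*$ in~(\ref{eq:sector})
along eigenvectors of $\Delta=\nabla^2f(x^*)$ gives $mI\le\Delta\le LI$. The
Jacobian of the map $(x_{t-1},x_t)\mapsto(x_t,x_{t+1})$ at $(x^*,x^*)$ is
\[
A(\Delta)=\begin{bmatrix}0&I\\-\beta I&(1+\beta)I-\alpha\Delta\end{bmatrix}.
\]
Let $\varrho(\alpha,\beta)$ be the supremum of its spectral radius over all
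symmetric $\Delta$ with $mI\le\Delta\le LI$. Diagonalizing $\Delta$ shows
that $\varrho$ is the largest modulus of a root of the polynomials
\[
p_\lambda(\zeta)=\zeta^2+(\alpha\lambda-1-\beta)\zeta+\beta,
\qquad m\le\lambda\le L .
\]
In particular, $\varrho$ is continuous and positive.

The optimum is expressed through the following quantities from~\cite{UPS}.
Let $\kappa_0=3+2\sqrt2$, and let $\eta(\beta)$ be the larger root of $p_m$
at $\alpha=\bar\alpha(\beta)$, when the roots are real. For
$\kappa_0\le\kappa\le9$, put
\[
\nu=\frac{2-\sqrt{(k+1)(3-k)}}{k-1}.
\]
For $\kappa\ge8$, put $j=\sqrt{\kappa-8}$ and\footnote{The nested radical
that defines $\beta_0$ in~\cite{UPS} results from substituting
$8(\kappa+1)^2(B^2-1)=(\kappa-1)\big(\kappa^2-5\kappa+12+kj(\kappa+7)\big)$.}
\[
B=\frac{k(\kappa+7)+j(\kappa-1)}{4(\kappa+1)},\quad
\beta_0=\big(B-\sqrt{B^2-1}\big)^2 .
\]

\begin{theorem}[{\cite[Theorem~4]{UPS}}]\label{T.rate}
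The equation $\eta(\beta_0)=\nu$ has exactly one solution
$\kappa=\bar\kappa\approx8.2975$ in $[8,9]$. The minimum
\begin{equation}\label{eq:rstar}
r^*=\min\{\varrho(\alpha,\beta):0\le\beta<1,\ 0<\alpha\le\bar\alpha(\beta)\}
\end{equation}
has the following value and is attained at $(\alpha^*,\beta^*)$:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
 & r^* & \alpha^* & \beta^*\\ \hline
1<\kappa\le\kappa_0 & \frac{k-1}{k+1} & \frac{4}{(\sqrt L+\sqrt m)^2}
 & \big(\frac{k-1}{k+1}\big)^2\\
\kappa_0\le\kappa<\bar\kappa & \nu & \bar\alpha(\nu^2) & \nu^2\\
\kappa\ge\bar\kappa & \eta(\beta_0) & \bar\alpha(\beta_0) & \beta_0
\end{array}
\]
Moreover, if $\mathcal{A}$ is the set of pairs $(\alpha,\beta)$ that
make~(\ref{eq:HB}) globally convergent on all of $\mathcal{F}^2_{m,L}$, then
\begin{equation}\label{eq:infsup}
\inf_{\mathcal{A}}\ \sup_{\mathcal{F}^2_{m,L}}r_{\mathrm{GHB}}\le r^* .
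\end{equation}
\end{theorem}

\begin{remark}
In~\cite{UPS}, the minimum~(\ref{eq:rstar}) is written with
$\alpha<\bar\alpha(\beta)$, although for $\kappa\ge\kappa_0$ the stated
minimizer has $\alpha=\bar\alpha(\beta)$. We include this boundary so that
the minimum is attained. By continuity, the infimum is the same either way.
\hfill$\blacksquare$
\end{remark}

\emph{Proof of Theorem~\ref{T.rate}: }
Every pair with $0<\alpha<\bar\alpha(\beta)$ lies in $\mathcal{A}$ by
Theorem~\ref{T.global}, and has $r_{\mathrm{GHB}}\le\varrho(\alpha,\beta)$ by
Section~\ref{S.R}. Thus~(\ref{eq:infsup}) follows from the continuity of
$\varrho$. It remains to solve~(\ref{eq:rstar}).

\emph{Step 1: Reduction to real roots.}
Let $0<r<1$ and $s=\beta/r$. The roots of $\zeta^2+\gamma\zeta+\beta$ either
both have modulus $\sqrt\beta$, with $|\gamma|<2\sqrt\beta$, or have moduli
with product $\beta$ and sum $|\gamma|$. Hence they lie in $|\zeta|\le r$
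exactly when $s\le r$ and $|\gamma|\le r+s$. As in~\cite{UPS,GTD}, it follows
that $\varrho\le r$ if and only if
\[
s\le r,\quad \alpha m\ge(1-r)(1-s),\quad \alpha L\le(1+r)(1+s).
\]
Decreasing $\alpha$ until the middle condition is an equality preserves the
other two, as well as $0<\alpha\le\bar\alpha(\beta)$. We may therefore take
\begin{equation}\label{eq:rs}
a=(1-r)(1-s),\quad\beta=rs,\quad 0\le s\le r<1 .
\end{equation}
Then $p_m$ has the roots $r$ and $s$, and $a'=(1+r)(1+s)$. By
Lemma~\ref{L.region}, the problem is to minimize $r$ subject
to~(\ref{eq:rs}), $b\le a'$ and $e\le d$. Each feasible pair has
$\varrho=r$.

\emph{Step 2: Change of variables.}
The map $c(r)=(1-r)/(1+r)$ is a decreasing involution of $[0,1]$. Put
\[
q=\sqrt{a/a'},\quad z=\sqrt{b'/a'},\quad w=\sqrt{c(r)/c(s)} .
\]
From $a'-b'=(\kappa-1)a$ and $c(r)c(s)=q^2$ we get
\begin{equation}\label{eq:wz}
q^2=\frac{1-z^2}{\kappa-1},\qquad c(r)=qw,\qquad c(s)=\frac qw .
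\end{equation}
Furthermore,
\[
d/a'=c(r)+c(s)=q(w+1/w),\qquad e/a'=q(k-z),
\]
and $b\le a'$ means $q\le1/k$, or equivalently $z\ge1/k$. The constraints
thus become
\begin{equation}\label{eq:feasible}
0<w\le1,\quad 1/k\le z<1,\quad z\ge k-w-1/w,
\end{equation}
with equality in the last one exactly when $\alpha=\bar\alpha(\beta)$.
Conversely, if $(w,z)$ satisfies~(\ref{eq:feasible}) and $w\ge1/k$, then
$0<qw\le q/w\le1$, so~(\ref{eq:wz}) defines a feasible pair $(r,s)$.

By~(\ref{eq:wz}), it now suffices to maximize $w^2(1-z^2)$
over~(\ref{eq:feasible}) and to find a maximizer with $w\ge1/k$.

\emph{Step 3: Maximization.}
For fixed $w$ the smallest $z$ is best. We therefore maximize over $(0,1]$
the continuous function
\[
\Phi(w)=w^2(1-z^2),\quad z=\max\{1/k,\ k-w-1/w\}.
\]
It is positive for small $w$, so $z<1$ holds automatically at a maximizer.
On the branch $z=1/k$ it increases. On the other branch,
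\[
\Phi'(w)=2(1+wz)(w-z),\quad w-z=\frac{2w^2-kw+1}{w}.
\]
If $\kappa<8$, then $\Phi$ is increasing and the maximum is at $w=1$. If
$\kappa\ge8$, the numerator has the roots $w_0=(k-j)/4$ and $w_1=(k+j)/4$,
with
\[
k=2w_0+1/w_0,\qquad 1/k<w_0\le1/\sqrt2 .
\]
Between the roots $k-w-1/w\ge w>1/k$, so the second branch applies and
$\Phi$ decreases. Elsewhere $\Phi$ increases. The maximum is thus at $w=1$,
$z=k-2$ or at $w=z=w_0$. Substituting $k=2w_0+1/w_0$ gives
\begin{align*}
\Phi(w_0)-\Phi(1)&=w_0^2(1-w_0^2)-(k-1)(3-k)\\
&=w_0^{-2}(1-w_0)^2\chi(w_0),
\end{align*}
where $\chi(w)=1-2w+2w^2-2w^3-w^4$. For $w>0$ we have
$\chi'(w)=-2(1-w)^2-4w^2-4w^3<0$, and $\chi(1/\sqrt2)<0<\chi(1/2)$. Also
$w_0=2/(k+j)$ decreases in $\kappa$, with the values $1/\sqrt2$ at $\kappa=8$
and $1/2$ at $\kappa=9$. Hence the maximizer switches from $1$ to $w_0$ at a
single point $\bar\kappa\in(8,9)$. There $w_0\approx0.583776$ is the positive
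root of $\chi$, and $\bar\kappa\approx8.2975$. Both candidates satisfy
$w\ge1/k$.

\emph{Step 4: Return to $\alpha$ and $\beta$.}
At $w=1$ we have $r=s=c(q)$ and $\beta=r^2$. If $\kappa\le\kappa_0$, that is,
$k-2\le1/k$, then $z=q=1/k$, and~(\ref{eq:rs}) gives the first row of the
table. If $\kappa_0\le\kappa<9$, then $z=k-2$, $\alpha=\bar\alpha(\beta)$ and
$q^2=(3-k)/(k+1)$. Thus $r=\nu$, which gives the second row.

At $w=z=w_0$, for any $\kappa\ge8$, we again have
$\alpha=\bar\alpha(\beta)$. Hence $r=\eta(\beta)$, and $g=4\sqrt\beta$
by~(\ref{eq:pyth}). Using~(\ref{eq:wz}),
\[
\frac{1+\beta}{2\sqrt\beta}=\frac hg=\frac{q^2+1}{kq^2+z}
=\frac{k+z}{1+kz}=\frac{5k-j}{4+\kappa-kj}.
\]
Multiplying the last numerator and denominator by $4+\kappa+kj$ shows that
this number is $B$. Since $\beta<1$, we get $\beta=\beta_0$, which gives the
third row.

Finally, for $8\le\kappa<9$, (\ref{eq:wz}) shows that $\eta(\beta_0)=\nu$ is
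equivalent to $\Phi(w_0)=\Phi(1)$, and so to $\kappa=\bar\kappa$. At
$\kappa=9$ we have $\eta(\beta_0)<1=\nu$. \hfill$\Box$

\begin{remark}
For every $\kappa$, Polyak's parameters (the first row of the table)
correspond to $w=1$, $z=1/k$. For them, $e<d$ reads $k-1/k<2$, or
$\kappa<\kappa_0$. Theorem~\ref{T.global} therefore also yields
\cite[Theorem~1]{UPS}, the global convergence of Polyak's tuning in this
range. \hfill$\blacksquare$
\end{remark}

For $\kappa\ge\kappa_0$, the bound~(\ref{eq:infsup}) is obtained by letting
$\alpha$ increase to $\alpha^*$, and does not assert convergence at
$\alpha^*$ itself. On $\mathcal{F}^1_{m,L}$, convergence can fail there, as a
cycle on roots of unity in the spirit of~\cite{GTD} shows.

\begin{example}
Let $\kappa=\kappa_0$, so that $r^*=r=\sqrt2-1$. Identify $\mathbf{R}^2$ with
$\mathbf{C}$, write $\varphi=\arg x$, and let
\[
f(x)=|x|^2\big(\tfrac{L+m}{4}-\tfrac{L-m}{8}\sin4\varphi\big).
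\]
Then
\[
\nabla f(x)=\tfrac{L+m}{2}x
-\tfrac{L-m}{2}\big(\tfrac12\sin4\varphi+i\cos4\varphi\big)x .
\]
The factor in parentheses has modulus at most one, so
$f\in\mathcal{F}^1_{m,L}$. When $x_t$ lies on a coordinate axis,
(\ref{eq:HB}) with parameters $(\alpha^*,\beta^*)$ becomes
$x_{t+1}=2irx_t-r^2x_{t-1}$. Since $2r+r^2=1$, the sequence $x_t=i^t$ is a
trajectory. Thus the inequality $\alpha<\bar\alpha(\beta)$ in
Theorem~\ref{T.global} must in general be strict.
\end{example}

\section{Conclusions and Future Work}
Both parts of the main result of~\cite{UPS} come from the inequality $e<d$.
In the identity~(\ref{eq:identity}), it makes the Lyapunov function positive
definite and decreasing. In the coordinates~(\ref{eq:wz}), it reduces the
tuning problem to the quadratic $2w^2-kw+1$ and identifies $\bar\kappa$
through the quartic $\chi$. It would be useful to know whether similar
coordinates simplify the tuning of the three-parameter method
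of~\cite{WPUS}.

\begin{thebibliography}{99}

\bibitem{BS} A. Badithela and P. Seiler. Analysis of the heavy-ball algorithm
using integral quadratic constraints. In \emph{American Control Conference},
2019.

\bibitem{Brockett} R. W. Brockett. The status of stability theory for
deterministic systems. \emph{IEEE Trans. Automat. Control}, 11(3):596--606,
1966.

\bibitem{CS} M. Z. Q. Chen and M. C. Smith. A note on tests for positive-real
functions. \emph{IEEE Trans. Automat. Control}, 54(2):390--393, 2009.

\bibitem{FL} R. M. Foster and E. L. Ladenheim. A class of biquadratic
impedances. \emph{IEEE Trans. Circuit Theory}, 10(2):262--265, 1963.

\bibitem{GFJ} E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global
convergence of the heavy-ball method for convex optimization. In
\emph{European Control Conference}, pages 310--315, 2015.

\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut. Provable
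non-accelerations of the heavy-ball method. \emph{Mathematical Programming},
2025.

\bibitem{HB} W. M. Haddad and D. S. Bernstein. Explicit construction of
quadratic Lyapunov functions for the small gain, positivity, circle, and
Popov theorems and their application to robust stability. Part II:
Discrete-time theory. \emph{Int. J. Robust Nonlin. Contr.}, 4:249--265, 1994.

\bibitem{Hernanz} M. Hernanz. The optimal rate constant of heavy-ball
momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.

\bibitem{LRP} L. Lessard, B. Recht, and A. Packard. Analysis and design of
optimization algorithms via integral quadratic constraints. \emph{SIAM J.
Optim.}, 26(1):57--95, 2016.

\bibitem{MF} S. Moalemi and J. R. Forbes. A passivity-based analysis of
first-order momentum-based methods. arXiv:2608.05492, 2026.

\bibitem{OR} J. M. Ortega and W. C. Rheinboldt. \emph{Iterative Solution of
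Nonlinear Equations in Several Variables}. SIAM, 2000.

\bibitem{PT} D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}. Two answers on
heavy-ball dynamics. arXiv:2610.09912, 2026.

\bibitem{Polyak} B. T. Polyak. Some methods of speeding up the convergence of
iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4(5):1--17, 1964.

\bibitem{UPS} V. Ugrinovskii, I. R. Petersen, and I. Shames. Global
convergence and asymptotic optimality of the heavy ball method for a class of
nonconvex optimization problems. \emph{IEEE Control Systems Letters},
6:2449--2454, 2022. arXiv:2202.02914.

\bibitem{WT} J. C. Willems and H. L. Trentelman. On quadratic differential
forms. \emph{SIAM J. Control Optim.}, 36(5):1703--1749, 1998.

\bibitem{WPUS} A. X. Wu, I. R. Petersen, V. Ugrinovskii, and I. Shames. A
generalized accelerated gradient optimization method. In \emph{American
Control Conference}, pages 1904--1908, 2024.

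\end{thebibliography}
\end{document}
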